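# The Switching Cost of Exact Dependent Rounding for Online Service Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm for service placement in mobile edge computing (MEC) can compute a fractional placement and apply bipartite dependent rounding in every slot. This preserves all marginals and rounds every degree to its floor or ceiling, so unit-size services never overflow a station. It may, however, reinstall most services in every slot. We ask how few installations suffice if both guarantees are kept exactly, for inputs fixed in advance.

On every graph of permitted placements, the best ratio of integral to fractional installations lies between $(\tau+1)/2$ and $O((\tau+1)^2)$, where $\tau$ is the largest common leg length of a subdivided claw in the graph. For the complete graph on $M$ stations and $K$ services the ratio is $\Theta(\min\{M,K\})$.

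If each service has exactly one fractional copy, the loss can be made additive: $\delta$ fractional installations per slot require only $\delta+\tilde O(\sqrt{M\delta}+M)$ integral ones. For such inputs on the complete graph, with $K\ge M\ge6$ and a uniform ratio $r\ge1$ of placement price to storage price, the best cost factor without look-ahead is $1+\tilde\Theta(\min\{\sqrt\kappa+\kappa,\,M\})$, where $\kappa=rM/K$. The tildes hide powers of $\log(2+K/M)$. We do not treat bandwidth constraints or running time.

## I. Introduction

### A. Background and Motivations

Su, Wang, Zhou and Li [1] place services on small-cell base stations in two steps. Their algorithm ORA, built on regularization with look-ahead [2], computes a fractional placement. Their algorithm RDSP then rounds each slot by the dependent rounding method of Gandhi et al. [3].

The two steps have very different guarantees. Let $r$ be the largest ratio of placement price to storage price. The bound for ORA tends to $1$ as the look-ahead grows. The bound for RDSP is $2+\lceil r\rceil$, however good its input is.

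This loss is real if slots are rounded independently. Suppose that every service is split evenly between two stations and that the input never changes. Each service then moves with probability $1/2$ in every slot, and the cost grows by a factor close to $1+r/2$.

One can correlate the slots separately for each service, but then stations overflow. This raises three questions.

*Can dependent rounding follow a changing input while keeping its marginal and degree guarantees exactly?*

*Which networks allow this at a constant-factor increase in installations?*

*What is the best factor that can replace $2+\lceil r\rceil$?*

### B. Methodology and Contributions

Throughout, the input does not depend on the random choices of the rounding scheme.

- *A structural characterization.* A family of networks allows a constant-factor increase exactly when it excludes some subdivided claw as a subgraph. We determine the order of the factor for forests and complete bipartite graphs, and determine it up to a square for all bipartite graphs (Theorem 1).

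- *Rounding with additive loss.* For inputs with one fractional copy per service, we give a scheme whose overhead is $\tilde O(\sqrt{M\delta}+M)$ installations per slot, where $\delta$ is the average number of fractional installations (Theorem 2). It uses no spare capacity.

- *Matching lower bounds.* On the complete graph with $K\ge M\ge6$ and $1\le\delta\le K/4$, both terms are necessary without look-ahead (Theorem 3). For uniform prices this determines the best cost factor up to polylogarithmic terms (Theorem 4). The governing parameter is $rM/K$, so for fixed $r$ the factor tends to $1$ as the number of services per station grows.

## II. Literature Review

Gandhi et al. [3] introduce dependent rounding for one fractional point. Their method also gives negative correlation at each vertex, which we do not require. Naor et al. [4] study an online version in which vertices arrive and decisions are irrevocable.

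Changing inputs have been studied under a single cardinality constraint. Blum et al. [5] round fractional paging by repairing a distribution over cache states, an idea that we use in Lemma 2. Naor et al. [6] give a memoryless scheme for sets of size $k$ that increases movement by a factor $O(\log k)$.

With constraints on both sides of a graph, low-recourse methods usually give up exactness. Krishnaswamy et al. [7] and Bhattacharya et al. [8] allow an approximation factor in the load or in the matching size. Bhattacharya et al. [9] round changing fractional matchings quickly, with a small loss in size. Gupta et al. [10] show that multistage perfect matching has a linear integrality gap. The lower bound in our Theorem 1 is a phenomenon of the same kind.

The closest work to Theorem 2 is that of Gupta et al. [11]. For $n$ vectors in $\mathbb R^d$, they maintain a zero-sum signing with at most $d$ fractional entries, using $O(d\log n)$ changes per update, even against an adaptive adversary. Akbas and Sra [12] use a similar tree for matrices. With $\delta$ updates per slot, this approach has overhead $O(\delta d\log n)$. For inputs fixed in advance, our overhead is $\tilde O(\sqrt{\delta d}+d)$.

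We also borrow several classical tools: exchanges between colour classes [13], systematic sampling [14], Dirac's chains of ears [15], Pitman's conditioning on translation-invariant statistics [16], grouping by age [17], and rounding by repeated halving [18].

## III. System Model and Problem Definition

### A. The MEC network

There are $M$ stations and $K$ services of unit size. A bipartite graph $G$ with edge set $E\neq\emptyset$ records which station may host which service. In slot $t=1,\dots,T$, a fractional placement $x(t)\in[0,1]^E$ is revealed, and $x(0)=0$. We write $\deg_x(v)$ for the sum of $x$ over the edges at $v$.

A *rounding scheme* outputs $X(t)\in\{0,1\}^E$ with two properties.

- **(P1)** $\mathbb E X(t)=x(t)$.
- **(P2)** Almost surely, $\deg_{X(t)}(v)$ is the floor or the ceiling of $\deg_{x(t)}(v)$ for every vertex $v$.

By (P2), every integer storage capacity respected by $x(t)$ is respected by $X(t)$, and every service of degree at least $1$ is stored somewhere.

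A scheme is *online* if it chooses $X(t)$ without seeing later inputs. The input sequence is fixed in advance. This covers ORA on a fixed request sequence, since ORA never reads the rounded solution.

### B. Cost Structure

The number of installations is
$$Z(x)=\sum_{t=1}^T\sum_{e\in E}\big(x_e(t)-x_e(t-1)\big)^+ .$$
It satisfies
$$2Z(x)=\sum_{t=1}^T\|x(t)-x(t-1)\|_1+\|x(T)\|_1. \tag{1}$$
With a uniform storage price $l$ and placement price $b=rl$, the storage cost is $C_R=l\sum_t\|x(t)\|_1$ and the placement cost is $C_D=bZ(x)$. By (P1), rounding preserves $C_R$ in expectation.

An input is *single-copy* if every service has degree exactly $1$ in every slot $t\ge1$. In the model of [1], the scheduling variables then satisfy $y_{m,n,k}=x_{m,k}$. Sending all requests to the rounded copy therefore also preserves the service cost in expectation. We do not impose the bandwidth constraints of [1].

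### C. Problem definition

The *stretch* $\sigma(G)$ is the infimum of the numbers $\sigma$ for which some online scheme has $\mathbb EZ(X)\le\sigma Z(x)$ on every input. Jensen's inequality gives $\sigma(G)\ge1$.

A *tripod of length $\ell$* consists of three paths of $\ell$ edges that share an endpoint and are otherwise disjoint. Let $\tau(G)$ be the largest length of a tripod that is a subgraph of $G$, or $0$ if there is none.

We use two standard facts about circulations in a directed graph [19].

- Every real circulation $f$ has an *unbiased rounding*: a random integer circulation $F$ with $\mathbb EF=f$ and $F_a\in\{\lfloor f_a\rfloor,\lceil f_a\rceil\}$ on every arc $a$.
- If an integer circulation is nonzero on an arc, that arc lies on a *conformal cycle*: a unit flow around a simple cycle that has the sign of the circulation on each of its arcs.

### D. Basic idea

**Step 1.** In Section IV we repair a violated constraint by exchanging a cycle between two possible outcomes of the rounding. This is cheap in a graph without long paths. A graph without long tripods is a ring of such pieces, and one shared random threshold keeps the pieces consistent.

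**Step 2.** In Section V we split each service into tokens and halve their number repeatedly. Keeping a fixed random token from each pair preserves movement in expectation but disturbs the loads. We correct these choices by a conditional expectation that restores the loads exactly and changes slowly.

## IV. Online Rounding on an Arbitrary Network

### A. Algorithm design

A *necklace of width $p$* in a connected graph is a partition of its edges into subgraphs $H_1,\dots,H_n$, called *beads*, none of which contains a path with more than $p$ edges. If $n\ge2$, we require distinct *joints* $w_1,\dots,w_n$ such that $w_j$ belongs to exactly $H_{j-1}$ and $H_j$, with indices modulo $n$. Every other vertex must belong to exactly one bead.

We call $w_j$ the *entry* of $H_j$ and $w_{j+1}$ its *exit*. If $n=1$, two new isolated vertices serve as entry and exit.

**Lemma 1.** A connected graph with no tripod of length $\ell\ge1$ has a necklace of width $O(\ell^2)$. If it is a tree, it has one of width $O(\ell)$.

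*Proof.* See Appendix A. ∎

Direct all edges from stations to services. For a bead $H$, let $\mathrm{out}(v)$ be the net outflow of $x$ from $v$ along the edges of $H$. Extend $x|_H$ to a circulation $f$ by adding two nodes $o,o'$ and the following arcs:

- an arc from $o'$ to the entry, carrying $\alpha=\mathrm{out}(\text{entry})$;
- an arc from the exit to $o'$, carrying $\beta=-\mathrm{out}(\text{exit})$;
- an arc from every other vertex $v$ of $H$ to $o$, carrying $-\mathrm{out}(v)$;
- an arc from $o$ to $o'$, carrying $\alpha-\beta$.

The map $x|_H\mapsto f$ is linear and increases $\ell_1$ norms by a factor of at most $4$. A simple cycle of this network contains at most $2p$ edges of $H$.

The *boundary* of an integer circulation is its pair of values on the first two arcs. Let $U$ be uniform on $[0,1)$. An unbiased rounding of $f$ is *synchronized* if its boundary equals
$$\pi_f(U)=\big(\lfloor\alpha+U\rfloor,\ \lfloor\beta+U\rfloor\big).$$

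**Algorithm 1: Necklace Rounding**

1. Choose a necklace in each component of $G$. Draw $U$ once, and start every bead at the zero circulation.
2. In each slot, use Lemma 2 to move every bead to a synchronized rounding of its new circulation.
3. Output the values on the edges of $G$.

### B. Algorithm Analysis

Write $\|\cdot\|_H$ for the $\ell_1$ norm restricted to the edges of $H$.

**Lemma 2.** Let $F$ be a synchronized rounding of $f$, and let $f'$ be another circulation of the same network. Knowing the joint law of $(U,F)$, one can sample from $(U,F)$ a synchronized rounding $F'$ of $f'$ with
$$\mathbb E\|F'-F\|_H\le41p\,\|f'-f\|_1 .$$

*Proof.* Put $\Pi=\pi_{f'}(U)$ and $\Delta=\|f'-f\|_1$. Consider all joint laws of $(\Pi,F,F')$ in which $(\Pi,F)$ has its given law, $F'$ is an integer circulation in a fixed large box, and $\mathbb EF'=f'$. These laws form a polytope. Define
$$\Phi=\sum_a\mathbb E\,\mathrm{dist}\big(F'_a,[\lfloor f'_a\rfloor,\lceil f'_a\rceil]\big),\qquad \Psi=\Pr[\text{the boundary of }F'\text{ is not }\Pi].$$
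Choose a law that minimizes
$$\mathbb E\|F'-F\|_H+(4p+1)(3\Phi+\Psi). \tag{2}$$

*Bounding the minimum.* Try $F'=F+W$, where $W$ is an independent unbiased rounding of $f'-f$. Then $\mathbb E\|W\|_1=\Delta$. Moreover, $F_a$ has the law of $\lfloor f_a+U\rfloor$, and
$$\mathbb E\big|\lfloor f_a+U\rfloor-\lfloor f'_a+U\rfloor\big|=|f_a-f'_a|.$$
Hence $\Phi\le2\Delta$ and $\Psi\le2\Delta$. The minimum of (2) is thus at most $(32p+9)\Delta\le41p\Delta$.

It remains to show that a minimizer has $\Phi=\Psi=0$. Take two atoms of the law, with values $F'=Y_1$ and $F'=Y_2$, and a cycle $C$ conformal to $Y_1-Y_2$. On a small mass $\varepsilon$ of each atom, replace these values by $Y_1-C$ and $Y_2+C$.

This *exchange* stays in the polytope and raises the first term of (2) by at most $4p\varepsilon$. By convexity, it does not raise the contribution of any arc to $\Phi$. So an exchange that lowers $3\Phi+\Psi$ by at least $\varepsilon$ contradicts minimality.

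*Case $\Phi>0$.* By symmetry, suppose that an atom has $(Y_1)_a>\lceil f'_a\rceil$. Since the mean is $f'_a$, another atom has $(Y_2)_a<f'_a$. Exchange a conformal cycle through $a$. Then $\Phi$ falls by at least $\varepsilon$, while $\Psi$ rises by at most $2\varepsilon$.

*Case $\Phi=0<\Psi$.* Let $(A,B)$ be the boundary of $F'$. Each of $A$, $B$ and $A-B$ is the floor or ceiling of its mean. Therefore the events that $A$ and $B$ exceed the floors of their means are nested, and the means determine the law of $(A,B)$. The same holds for $\Pi$, so $(A,B)$ and $\Pi$ have the same law.

Take an atom $Y_1$ on which $\Pi=\pi$ but the boundary is not $\pi$. Equality of the laws gives an atom $Y_2$ with boundary $\pi$ on which $\Pi\ne\pi$. On the three arcs at $o'$, the difference $Y_1-Y_2$ takes values in $\{0,\pm1\}$ and is nonzero on exactly two. Exchanging a conformal cycle through $o'$ therefore swaps the two boundaries, and $\Psi$ falls by at least $\varepsilon$.

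Finally, sample $F'$ from the minimizing law conditioned on $(\Pi,F)$. ∎

**Theorem 1.** Every bipartite graph $G$ with at least one edge satisfies
$$\frac{\tau(G)+1}{2}\ \le\ \sigma(G)\ \le\ O\big((\tau(G)+1)^2\big).$$
If $G$ is a forest, then $\sigma(G)=\Theta(\tau(G)+1)$. If $G$ is complete bipartite, then $\sigma(G)=\Theta(\min\{M,K\})$. The lower bounds hold even for schemes that know the whole input.

*Proof.* *Upper bounds.* Algorithm 1 is online, because the law of $(U,F)$ is determined by past inputs. It satisfies (P1), and it satisfies (P2) away from the joints.

At a joint, let $\beta$ be the exit value of one bead and $\alpha$ the entry value of the next. The rounded net outflow is $\lfloor\alpha+U\rfloor-\lfloor\beta+U\rfloor$. This is the floor or ceiling of the fractional net outflow $\alpha-\beta$, so (P2) holds there too.

With width $p$, Lemma 2 gives
$$\mathbb E\|X(t)-X(t-1)\|_1\le164p\,\|x(t)-x(t-1)\|_1 .$$
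By (1) and (P1), $\sigma(G)\le164p$. Now apply Lemma 1 with $\ell=\tau(G)+1$. For a complete bipartite graph, use one bead with $p=2\min\{M,K\}$.

*Lower bounds.* We may assume $\tau=\tau(G)\ge2$. Fix a tripod of length $\tau$, and give value $0$ to all edges outside it. Give value $1/2$ to its edges that do not touch the centre. In each slot, give value $1/2$ to two central edges and $0$ to the third, cycling through the three choices.

By (P2), the $\tau-1$ noncentral edges of a leg alternate between $0$ and $1$. They are thus determined by one bit, the value of the second edge of the leg. If the central edge of the leg has fractional value $1/2$, its rounded value is the complement of this bit. The centre has degree $1$, so the two legs in use have different bits.

Three bits cannot be pairwise different. Hence some bit changes within any three consecutive slots, and each such change alters $\tau-1$ edges. By (P1), the central edges contribute expected $\ell_1$ movement at least $1$ per slot. Therefore
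$$2\,\mathbb EZ(X)\ge(T-1)+(\tau-1)\lfloor(T-1)/2\rfloor,\qquad 2Z(x)=T+O(\tau).$$
Letting $T\to\infty$ gives $\sigma(G)\ge(\tau+1)/2$. A complete bipartite graph has $\tau\ge2\lfloor(\min\{M,K\}-1)/3\rfloor$. ∎

## V. Online Rounding with Additive Loss

The bad input above moves very little in each slot. We now show that, for single-copy inputs, the loss does not scale linearly with the movement.

### A. Algorithm design

**1) A more general problem.** Our recursion needs arbitrary load vectors. There is a fixed finite set of *items*, each with a fixed finite set of *options*. In slot $t$, item $k$ has a probability distribution $x_k(t)$ on its options and vectors $a_{k,o}(t)\in\mathbb R^d$. The *load* is $\sum_{k,o}x_{k,o}(t)a_{k,o}(t)$.

A distribution is *pure* if it is a point mass. A *partial rounding* of $x(t)$ is a random family of distributions that has mean $x(t)$ and, almost surely, has the same load and at most $d$ impure members. The following basic-solution argument is standard.

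**Lemma 3.** Every $x(t)$ has a partial rounding.

*Proof.* The families with the given load form a polytope. It is defined by nonnegativity, one equation per item, and $d$ further equations. Each item has a nonzero coordinate, so at a vertex at most $d$ items have more than one. Write $x(t)$ as an average of vertices. ∎

The *spread* of item $k$ is $v_k(t)=1-\max_ox_{k,o}(t)$. The item is *renewed* at $t$ if $t=1$ or if its vectors differ from those at $t-1$. Its *movement* at $t\ge2$ is the total variation distance between $x_k(t)$ and $x_k(t-1)$. We normalize three totals by $dT$:
$$\mu=\frac{\text{total movement}}{dT},\qquad \nu=\frac1{dT}\sum_{k\text{ renewed at }t}v_k(t),\qquad v=\frac1{dT}\sum_{k,t}v_k(t).$$

**2) Soft signs.** Consider a fixed finite set of indices $i$. Each index has some disjoint intervals of slots, called *lifetimes*, which are revealed online. During a lifetime the index is *live* and carries a fixed vector $g_i\in\mathbb R^d$.

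Draw once, independently for each $i$, a number $c_i$ with density $\frac12e^{-|c|}$. Put $s_i=\operatorname{sign}c_i$. For a set $S$ of live indices, let $\mathcal F_S$ be the $\sigma$-field generated by all sums $\sum_{i\in S}w_ic_i$ with $\sum_{i\in S}w_ig_i=0$. Define
$$z_i^S=\mathbb E[s_i\mid\mathcal F_S]. \tag{3}$$

In slot $t$, the binary expansion of $t$ splits $\{1,\dots,t\}$ into consecutive *blocks* whose lengths are decreasing powers of two. Group the live indices by the block in which their current lifetime began. Set $z_i(t)=z_i^S$ if $i$ is in group $S$, and $z_i(t)=s_i$ if $i$ is not live.

**Lemma 4.** Let $\lambda=100(\log_2 2T)^{3/2}$. Suppose that there are $N$ lifetimes, of total length $N'$. Then $\mathbb Ez_i(t)=0$, and $\sum_{i\text{ live}}z_i(t)g_i=0$ almost surely in every slot. Moreover,
$$\mathbb E\sum_{i,t}|z_i(t)-s_i|\le\lambda\sqrt{dTN'}, \tag{4}$$
$$\mathbb E\Big[\sum_{i,\,t\ge2}|z_i(t)-z_i(t-1)|+\sum_{(i,t)\text{ begins a lifetime}}|z_i(t)-s_i|\Big]\le\lambda\sqrt{dTN}. \tag{5}$$

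*Proof.* See Appendix B. ∎

**3) The recursion.** The scheme $\mathcal A_0$ applies Lemma 3 in every slot.

The scheme $\mathcal A_{n+1}$ has levels $j=J,\dots,0$, where $2^J$ is at least the total number of options of all items. At level $j$, each item has $2^j$ labelled *tokens*, and each token is a distribution on the options of that item. The tokens of an item are paired in a fixed way. All levels run in every slot, and they use independent randomness.

**Algorithm 2: Token Rounding $\mathcal A_{n+1}$**

1. At level $J$, give option $o$ of item $k$ exactly $\lfloor2^Jx_{k,o}(t)\rfloor$ pure tokens, keeping as many of these in place from the previous slot as possible. The remaining tokens share the remaining mass equally. Apply Lemma 3 jointly to all remaining tokens.
2. For $j=J,\dots,1$:
   - (a) Call a pair live if its tokens are pure at different options. Its vector $g_i$ is the vector of the first option minus that of the second. A new lifetime begins whenever the pair becomes live, or is live and has changed options or belongs to a renewed item. Compute the soft signs $z_i(t)$.
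   - (b) Form an inner instance whose items are the pairs. Pair $i$ has options $\pm$, probabilities $(1\pm z_i(t))/2$, and vectors $\pm g_i$, or zero vectors if it is not live. Feed this instance to a copy of $\mathcal A_n$, and write the output as $(1\pm\zeta_i(t))/2$.
   - (c) Merge each pair into one token. Use weights $(1+\zeta_i(t))/2$ and $(1-\zeta_i(t))/2$ if both tokens are pure, and equal weights otherwise.
   - (d) Call a merged token *exceptional* if it has an impure parent or if $|\zeta_i(t)|<1$. Apply Lemma 3 jointly to the exceptional tokens.
3. Output the single token of each item at level $0$.

### B. Algorithm Analysis

Put $\omega(v)=1+v/\lambda^2$.

**Lemma 5.** There are absolute constants $b_n=O(2^n)$ such that $\mathcal A_n$ outputs a partial rounding in every slot, and its expected normalized movement is at most
$$\mu+5\lambda\sqrt{\mu+\nu}+b_n\lambda^2\,\omega(v)^{2^{-n}}. \tag{6}$$

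*Proof.* For $n=0$, compare the input and output of item $k$ with the point mass at its most likely option. This shows that their expected distance is at most $2v_k(t)$. The normalized movement is therefore at most $\mu+4v$, and we take $b_0=4$.

Assume the lemma for $n$, and put $\theta=2^{-n}$.

*(1) Checking feasibility.* We claim that at every level the token averages have mean $x(t)$ and the same load as $x(t)$, and that at most $d$ tokens are impure. This holds at level $J$.

Condition on the whole token sequence at level $j$. By Lemma 4 and the induction hypothesis, $\mathbb E\zeta_i(t)=0$ and $\sum_{i\text{ live}}\zeta_i(t)g_i=0$. So step (c) preserves the mean and the load. At most $2d$ merged tokens are exceptional, and all others are pure. Step (d) then proves the claim at level $j-1$.

*(2) Bounding the movement at one level.* Let $u_j$ be the expected total movement of the level-$j$ tokens, divided by $2^jdT$. At level $J$, the number of tokens of an item that are not kept in place is at most $2^J$ times its movement, plus its number of options. Hence $u_J\le\mu+1$.

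Suppose that a merged token is exceptional at neither $t-1$ nor $t$. If its parents move by $\Delta_1$ and $\Delta_2$, it moves by at most
$$\tfrac12|\zeta_i(t)-\zeta_i(t-1)|+\tfrac12(1+\zeta_i(t))\Delta_1+\tfrac12(1-\zeta_i(t))\Delta_2 .$$
This expression is nonnegative for every pair. The other merged tokens contribute at most $4d$ per slot. Let $D_j$ be the expected normalized movement of the inner output. Since $\zeta_i(t)$ has conditional mean zero,
$$u_{j-1}\le u_j+2^{1-j}(D_j+4). \tag{7}$$

*(3) Bounding the inner instance.* Every live pair of item $k$ has a pure token away from a fixed most likely option of $x_k(t)$. The expected number of such pairs is thus at most $2^jv_k(t)$.

A lifetime can begin only at a renewal, after a slot in which the pair had an impure token, or when a token moves by $1$. Consequently,
$$\mathbb EN'\le2^jv\,dT,\qquad \mathbb EN\le\big(2^j(u_j+\nu)+1\big)dT .$$

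Let $\mu',\nu',v'$ be the parameters of the inner instance. The spread of pair $i$ is at most $|z_i(t)-s_i|/2$. When a pair is renewed, either a lifetime begins or its spread is zero. So (4), (5) and Jensen's inequality give
$$\mathbb E(\mu'+\nu')\le\tfrac\lambda2\sqrt{2^j(u_j+\nu)+1},\qquad \mathbb Ev'\le\tfrac\lambda2\sqrt{2^jv}.$$
By Cauchy–Schwarz, and because $j\ge1$,
$$\mathbb E\,\omega(v')\le1+\tfrac12\,2^{j/2}\sqrt{v}/\lambda\le2^{j/2}\sqrt{\omega(v)}.$$
Apply (6) to the inner instance, and use $5\lambda\sqrt y\le y+25\lambda^2/4$. We obtain
$$D_j\le\lambda2^{j/2}\sqrt{u_j+\nu}+\lambda+\tfrac{25}4\lambda^2+b_n\lambda^2\,2^{j\theta/2}\omega(v)^{\theta/2}. \tag{8}$$

*(4) Summing over the levels.* The sum $\sum_{j\ge1}2^{1-j+j\theta/2}$ is convex in $\theta$. It equals $2$ at $\theta=0$ and is less than $5$ at $\theta=1$. It is therefore at most $\gamma_n=2+3\cdot2^{-n}$.

Put $W=\max_j(u_j+\nu)$. Since $\lambda\ge100$, (7) and (8) give
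$$W\le\mu+\nu+5\lambda\sqrt W+R,\qquad R=(13+\gamma_nb_n)\lambda^2\omega(v)^{\theta/2}.$$
It follows that $\sqrt W\le5\lambda+\sqrt{\mu+\nu}+\sqrt R$. Substituting this back yields
$$u_0\le\mu+5\lambda\sqrt{\mu+\nu}+(\sqrt R+5\lambda)^2 .$$
This is (6) for $n+1$, with $\sqrt{b_{n+1}}=\sqrt{\gamma_nb_n}+9$. The product $\prod_n(\gamma_n/2)$ converges, so $b_n=O(2^n)$. ∎

From now on, let $\Lambda=\log_2(2+K/M)$.

**Theorem 2.** There is an online scheme satisfying (P1) and (P2) such that, on every single-copy input,
$$\mathbb EZ(X)\le Z(x)+O\Big(\Lambda^{3/2}\sqrt{MT\,Z(x)}+\Lambda^4MT\Big).$$

*Proof.* Take the services as items, the stations as options, and the unit vectors of $\mathbb R^M$ as load vectors. Divide time into epochs of $\lceil K/M\rceil$ slots, the last possibly shorter. In each epoch run $\mathcal A_n$ afresh, with $n=\lceil\log_2\Lambda\rceil$.

In every slot, the output has the same degrees as $x(t)$ and at most $M$ fractional services. Finish these by static dependent rounding [3]. This gives (P1) and (P2), and it adds at most $2M$ installations per slot.

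Consider an epoch of length $T'$ with input movement $Y$. We have $\lambda=O(\Lambda^{3/2})$ and $b_n=O(\Lambda)$. Also $v\le K/M$, so $\omega(v)^{2^{-n}}\le2$. Renewals occur only in the first slot and have total spread at most $K$. By Lemma 5, the expected number of installations after the first slot of the epoch is at most
$$Y+O\Big(\Lambda^{3/2}\sqrt{MT'(Y+K)}+\Lambda^4MT'\Big).$$

The very first slot costs $K$ for both $x$ and $X$. There are at most $MT/K$ later epochs, so their first slots cost at most $MT$ in total. For the same reason, the sum of $Y+K$ over all epochs is at most $Z(x)+MT$. Cauchy–Schwarz completes the proof. ∎

## VI. The Optimal Rounding Factor

In this section $G$ is complete bipartite, $K\ge M\ge6$, and all inputs are single-copy. Services that a construction does not use stay integrally at a fixed station. They shift its degree by an integer and can be ignored.

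### A. Worst-case instances

**Theorem 3.** Let $1\le\delta\le K/4$ and $T\ge3$. For every online scheme there is a single-copy input, with at most $\delta$ fractional installations in each slot after the first, on which
$$\mathbb EZ(X)\ge Z(x)+\Omega\big((\sqrt{M\delta}+M)\,T\big).$$

*Proof.* Put $h=\lfloor M/3\rfloor\ge2$.

*Instance 1, for $\delta<M$.* Use the input of Theorem 1 on a tripod of length $2h-1$ centred at a service. Its legs end at stations, so the input is single-copy. It has $1/2$ fractional installation in each slot after the first.

By (P1), the central service alone is installed at least that often in expectation. Each change of a bit moves $h-1$ other services. The excess is therefore at least $(h-1)\lfloor(T-1)/2\rfloor=\Omega(MT)$.

*Instance 2, for $\delta\ge M$.* Put $g=\lfloor\delta/h\rfloor$. Form $h$ disjoint triples of stations, each consisting of a hub, a left station and a right station.

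Give each triple $2g$ left services and $2g$ right services. A service has half its mass at the hub and half at the station of its side. This uses $4gh\le K$ services. In each later slot, independently choose $g$ left and $g$ right services uniformly at random in each triple, and swap their sides. This makes $g$ fractional installations per triple.

By (P2), the left and right stations always hold exactly $g$ of these services each. Let $A$ and $B$ count the chosen services that sit at the left and right stations just before the swap. The scheme is online, so $A$ and $B$ are independent, and
$$\Pr[A=a]=\Pr[B=a]=\binom ga^2\Big/\binom{2g}g .$$
They have mean $g/2$, they are not constant, and every point probability is $O(1/\sqrt g)$. Hence $\mathbb E|A-B|=\Omega(\sqrt g)$.

By (P1), these $A+B$ services must move. If $A>B$, the left station needs $A$ newcomers, and at most $B$ can come from the right station. So at least $A-B$ further services leave the hub. The case $B>A$ is symmetric.

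The expected excess per slot is therefore at least $h\,\mathbb E|A-B|=\Omega(\sqrt{M\delta})$. Some fixed input attains this average. ∎

### B. Comparison with slot-by-slot rounding

For uniform prices, let $r_2^*$ be the infimum of the factors $c$ for which some online scheme satisfies
$$\mathbb E\big[C_R(X)+C_D(X)\big]\le c\,\big[C_R(x)+C_D(x)\big]$$
on all single-copy inputs. By Section III-B, such a factor also bounds the total cost including service cost. The corresponding factor in [1] is $2+\lceil r\rceil$.

**Theorem 4.** Let $K\ge M\ge6$, $r\ge1$ and $\kappa=rM/K$. Then
$$\Omega\big(\min\{\sqrt\kappa+\kappa,\ M\}\big)\ \le\ r_2^*-1\ \le\ O\big(\min\{\Lambda^{3/2}\sqrt\kappa+\Lambda^4\kappa,\ M\}\big).$$

*Proof.* Scale prices so that $l=1$. The fractional cost is then $KT+rZ(x)$. We have
$$r\sqrt{MT\,Z(x)}\le\tfrac12\sqrt\kappa\,\big(KT+rZ(x)\big),\qquad rMT=\kappa KT .$$
So Theorem 2 gives the first upper bound. Theorem 1 gives the second.

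For the lower bound, let $T\to\infty$. Instance 1 gives
$$r_2^*-1\ge\frac{r(h-1)/2}{K+r/2}=\Omega(\min\{\kappa,M\}),$$
which suffices if $\kappa\ge1/4$. Otherwise $\delta=K/(4r)$ lies in $[M,K/4]$. Instance 2 then has fractional cost at most $5K/4$ in each slot after the first, and excess cost $\Omega(r\sqrt{M\delta})=\Omega(K\sqrt\kappa)$ per slot. ∎

### C. The effect of look-ahead

Instance 1 applies even to schemes that know the future. The square-root term, in contrast, disappears if the fractional placement is known far enough ahead.

**Proposition 1.** Suppose that $x(t),\dots,x(t+L)$ are known in slot $t$, where $L+1\ge K/M$. Then some scheme satisfying (P1) and (P2) has $\mathbb EZ(X)\le Z(x)+O(\Lambda MT)$ on every single-copy input.

*Proof.* Use the epochs of Theorem 2. Within an epoch, optimal couplings of consecutive slots give each service a distribution on trajectories whose expected number of moves equals its fractional movement.

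On an interval of $w$ slots, apply Lemma 3 with trajectories as options and with the $Mw$ station degrees as the load. Fix the services that become pure. Pass the at most $Mw$ others to the two halves of the interval, and allow each one move at the midpoint. On a single slot, use static dependent rounding.

Each application of Lemma 3 preserves all degrees, all marginals and the expected number of moves. Each of the $O(\Lambda)$ recursion depths adds at most $M$ moves per slot on average. Restarts add at most $MT$ in total. ∎

## VII. Conclusion

Dependent rounding can follow a changing placement without relaxing its marginal or degree guarantees. Long tripods are the only obstruction to constant stretch. For single-copy inputs and uniform prices, the cost of rounding is governed by $rM/K$.

Several questions remain. We do not know whether $\sigma(G)=O(\tau(G)+1)$ for every bipartite graph, or whether the logarithms in Theorem 2 are needed. Our schemes manipulate whole distributions and exact conditional expectations, and we have not given polynomial-time versions. Theorems 2 and 4 also leave open the case of replicated services and binding bandwidth constraints.

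## Appendix A

**Proof of Lemma 1.** Put $g=1$ for a tree and $g=4\ell^2$ otherwise. We construct a necklace of width $O(g+\ell)$.

Let $P=v_0\dots v_n$ be a longest path, and write $P[a,b]$ for $v_a\dots v_b$. If $n<6\ell+2g$, one bead suffices. Assume otherwise.

*(1) Ears are short.* An *ear* is a path that joins two distinct vertices of $P$ and shares no other vertex and no edge with $P$. An ear from $v_a$ to $v_b$ is *short* if $|a-b|<2\ell$. It *covers* the indices strictly between $a$ and $b$.

Every ear with an end $v_a$, where $\ell\le a\le n-\ell$, is short. Suppose instead, by symmetry, that $b\ge a+2\ell$. Then $P[a-\ell,a]$, $P[a,a+\ell]$, and the ear continued backwards from $v_b$ to $v_{b-\ell+1}$ contain a tripod of length $\ell$.

*(2) Clear indices are frequent.* Call an index in $[3\ell,n-3\ell]$ *clear* if no short ear covers it. We claim that any $g$ consecutive indices in this range include a clear one. A tree has no ears, so assume $g=4\ell^2$.

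Suppose that none is clear. Cover these indices with the fewest possible short ears, with end indices $a_j<b_j$ for $j=1,\dots,m$. All these ends lie in $[\ell,n-\ell]$. Each ear covers fewer than $2\ell$ indices, so $m>2\ell$.

If two of the ears shared an interior vertex, their two outermost ends would be joined by one ear. That ear would be short by (1), contradicting minimality. So the interiors are disjoint.

Minimality also lets us order the ears so that both $(a_j)$ and $(b_j)$ are strictly increasing. We have $a_{j+1}<b_j$, because the index $b_j$ must be covered. We have $b_j\le a_{j+2}$, because otherwise ear $j+1$ would be redundant.

Let $C_j$ be the cycle formed by ear $j$ and $P[a_j,b_j]$. By induction, the symmetric difference $C_1\triangle\cdots\triangle C_j$ is a cycle, and for $j<m$ it meets $C_{j+1}$ exactly in the nontrivial path $P[a_{j+1},b_j]$.

The final cycle contains all $m$ ears, so it has at least $2\ell+1$ vertices. It contains $v_{a_1}$ and no earlier vertex of $P$. Together with $P[a_1-\ell,a_1]$, it contains a tripod of length $\ell$. This proves the claim.

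*(3) The beads.* Let $i_1<\dots<i_q$ be the clear indices, where $q\ge2$. Their vertices are the joints. They cut $P$ into *middle parts* $P[i_j,i_{j+1}]$, each of length at most $g$, and one *outer part* $P[0,i_1]\cup P[i_q,n]$, of total length at most $6\ell+2g$.

A *bridge* is a chord of $P$, or a component of the graph minus $V(P)$ together with its edges to $P$. We show that all attachments of a bridge lie in one part. This is immediate unless a joint lies strictly between two attachments $v_a,v_b$ with $a<b$.

In that case the ear between them is not short, so (1) gives $a<\ell$ and $b>n-\ell$. An attachment with index in $[\ell,n-\ell]$ would be within distance less than $2\ell$ of both $a$ and $b$, which is impossible. So all attachments lie in the outer part.

Add each bridge to a part that contains its attachments. The resulting subgraphs form a necklace.

*(4) The width.* Let $Q$ be a path in a middle bead. If $Q$ misses $P$, take a shortest path to $Q$ from an attachment of its bridge, and continue along the longer half of $Q$. This path must have fewer than $\ell$ edges, so $|Q|<2\ell$.

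Otherwise, let $a$ and $b$ be the least and greatest indices of vertices of $P$ on $Q$. Replacing $P[a,b]$ by the part of $Q$ between $v_a$ and $v_b$ gives a path $P'$. Since $P$ is longest, that part has at most $b-a\le g$ edges. Each remaining tail of $Q$ leaves $P'$ at distance at least $3\ell$ from both its ends, and so has fewer than $\ell$ edges. Hence $|Q|\le g+2\ell$.

Finally, let $Q$ lie in the outer bead, with $|Q|\ge4$. It has a subpath $Q'$ that avoids both joints and has at least $(|Q|-4)/3$ edges. Take a shortest path in the bead from the set of these two joints to $Q'$, and continue along the longer half of $Q'$. This extends $P[i_1,i_q]$. Since $P$ is longest, $|Q'|/2\le6\ell+2g$, and so $|Q|=O(g+\ell)$. ∎

## Appendix B

We first collect the properties of the conditional expectation (3).

**Lemma 6.** Fix the vectors $g_i$, and let $S_1\supseteq\dots\supseteq S_w\supseteq B$ be sets of indices. Then, for each $t$,

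- (a) $\sum_{i\in S_t}z_i^{S_t}g_i=0$ almost surely;
- (b) $\sum_{i\in B}\mathbb E|z_i^{S_t}-s_i|\le13\sqrt{d|B|}$.

Moreover,

- (c) $\sum_{i\in B}\sum_{t<w}\mathbb E|z_i^{S_t}-z_i^{S_{t+1}}|\le13\sqrt{2wd|B|}$.

*Proof.* For a set $S$, put
$$Y_S=\{(\langle g_i,y\rangle)_{i\in S}:y\in\mathbb R^d\}.$$
Then $\dim Y_S\le d$, and $\mathcal F_S$ is generated by the projection of $(c_i)_{i\in S}$ onto $Y_S^\perp$. Also, $S'\subseteq S$ implies $\mathcal F_{S'}\subseteq\mathcal F_S$.

*Part (a).* The density $\rho(c)\propto e^{-\|c\|_1}$ on $\mathbb R^S$ has derivative $-\langle u,s\rangle\rho$ in a direction $u\in Y_S$, almost everywhere. A bounded $\mathcal F_S$-measurable function $\psi$ is constant on lines parallel to $u$. Integrating along these lines gives $\mathbb E[\psi\langle u,s\rangle]=0$. Hence $z^S$ is orthogonal to $Y_S$, which is (a).

*A preliminary estimate.* Put $\phi(z)=\sqrt{1-z^2}$. We claim that for every $S\supseteq B$,
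$$\sum_{i\in B}\mathbb E\phi(z_i^S)\le13\sqrt{d|B|}. \tag{9}$$
Let $H$ be the orthogonal projection of $\mathbb R^B$ onto $Y_B$. Its trace is at most $d$. By Cauchy–Schwarz, it suffices to prove $\mathbb E\phi(z_i^S)\le13\sqrt\eta$, where $\eta=H_{ii}$. We may assume $\eta\le1/2$.

The $i$-th coordinate of $(I-H)(c_j)_{j\in B}$, divided by $1-\eta$, is $\mathcal F_S$-measurable. It equals $c_i+\xi$, where
$$\xi=-\frac1{1-\eta}\sum_{j\ne i}H_{ij}c_j$$
is symmetric and independent of $c_i$. We have $\sum_{j\ne i}H_{ij}^2=\eta(1-\eta)$, $\mathbb Ec_j^2=2$ and $\mathbb Ec_j^4=24$. Hence $\mathbb E\xi^2\le4\eta$ and $\mathbb E\xi^4\le6(\mathbb E\xi^2)^2\le96\eta^2$.

Let $f_\pm$ be the density of $c_i+\xi$ restricted to the event $s_i=\pm1$. Then $f_+\le1/2$, and for $y>0$,
$$f_-(y)\le\tfrac12\Pr[\xi>y]\le\tfrac12\min\{1,\ 96\eta^2/y^4\}.$$
Concavity of $\phi$ and symmetry give
$$\mathbb E\phi(z_i^S)\le\mathbb E\phi\big(\mathbb E[s_i\mid c_i+\xi]\big)=2\int_{\mathbb R}\sqrt{f_+f_-}\le2\int_0^\infty\min\{1,\ 10\eta/y^2\}\,dy\le13\sqrt\eta .$$
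This proves (9).

*Part (b).* For $z=z_i^{S_t}$ we have $\mathbb E|z-s_i|=\mathbb E(1-s_iz)=\mathbb E(1-z^2)\le\mathbb E\phi(z)$. Apply (9).

*Part (c).* Fix $i\in B$, and put $e_t=\mathbb E\phi(z_i^{S_t})$. Write $z'=z_i^{S_t}$, $z=z_i^{S_{t+1}}$ and $\mathcal F=\mathcal F_{S_{t+1}}$. Then $\mathbb E[z'\mid\mathcal F]=z$, so $e_t\le e_{t+1}$.

The points $(z,\phi(z))$ and $(z',\phi(z'))$ lie on the unit circle. Hence $(z-z')^2\le2\big(1-zz'-\phi(z)\phi(z')\big)$, and
$$\mathbb E[(z-z')^2\mid\mathcal F]\le2\phi(z)\big(\phi(z)-\mathbb E[\phi(z')\mid\mathcal F]\big).$$
By Cauchy–Schwarz, $\mathbb E|z-z'|\le\sqrt{2e_{t+1}(e_{t+1}-e_t)}$. The sum of these bounds over $t<w$ is at most $\sqrt{2w}\,e_w$. Now sum over $i$ and apply (9). ∎

**Proof of Lemma 4.** The means are zero because $\mathbb Es_i=0$. Each group has zero sum by Lemma 6(a).

Put $h=1+\lfloor\log_2T\rfloor$. A slot has at most $h$ groups. If it has $m_t$ live indices, Lemma 6(b) bounds its contribution to (4) by $13\sqrt{dhm_t}$. Cauchy–Schwarz over the slots gives (4).

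We turn to (5). A block of length $2^a$ is used during a *range* of $2^a$ consecutive slots, which begins with the last slot of the block. It is then absorbed into a longer block. During the range, its group only loses members, and their vectors do not change.

A lifetime passes through at most $h$ groups. In each, it stays for an initial segment of the range, and every stay but the last fills the whole range. Split the last stay according to the binary expansion of its length. This partitions the lifetime into at most $2h$ *cells*, where a cell is a group together with an aligned dyadic subinterval of its range.

For a cell $I$ that is used, let $w_I$ be its length and let $B_I$ be the set of indices that use it. Each slot lies in at most $h$ ranges, and in at most $h$ cells of each. Thus
$$\sum_I|B_I|\le2hN,\qquad\sum_Iw_I\le h^2T .$$

Lemma 6(c) bounds the variation inside a cell. For a step that enters or leaves a cell, use
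$$|z_i(t)-z_i(t-1)|\le|z_i(t)-s_i|+|z_i(t-1)-s_i| .$$
These steps and the second sum in (5) charge the first slot of a cell at most twice and its last slot at most once. By Lemma 6(b) and (c), the left side of (5) is at most
$$13(3+\sqrt2)\sum_I\sqrt{d\,w_I|B_I|}\ \le\ 13(3+\sqrt2)\sqrt{2h^3dTN}\ \le\ \lambda\sqrt{dTN}.\qquad∎$$
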